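\documentclass[pra,twocolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\DC}{\mathcal{D}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\openone}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Inference-Based Quantum Sensing from One Operator Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In inference-based Quantum Sensing (QS), a sensor is calibrated by reconstructing its response $\RC(\theta)$ from measurements at a few known parameters. The scheme rests on a theorem of Huerta Alderete \emph{et al.}: if the encoding Hamiltonian is a sum of $n$ commuting operators that square to the identity, then $\RC(\theta)$ is a trigonometric polynomial of degree at most $n$, whatever the probe and the measurement. We derive this from one identity, which writes $e^{in\theta}$ times the encoded state as the probe multiplied by $2n$ factors, each affine in $e^{i\theta}$. The argument is an operator form of the polynomial method. It uses no diagonalization, purification or trigonometric product formulas, and it shows at once that any $2n+1$ values determine the response. We also reprove the bounds on the inference error, and lower the sufficient number of shots per parameter for error $\delta$ from order $\log^3(n)/\delta^2$ to order $\log(n)/\delta^2$.
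\end{abstract}

\maketitle

\textit{Introduction.} A quantum sensor turns a parameter $\theta$ into an expectation value $\RC(\theta)$. To read the sensor one must know this function, which on noisy hardware can rarely be calculated in advance. Huerta Alderete \emph{et al.}~\cite{source} proposed to learn it from data (see also~\cite{ijaz}). Their main result, Theorem~1 of Ref.~\cite{source}, says that $\RC$ is a trigonometric polynomial of low degree, so that calibration reduces to interpolation.

Three routes to such a statement are known. The first expands the rotations in sines and cosines of $\theta/2$ and converts the resulting products to multiple angles. It is taken in Ref.~\cite{source}, following Nakanishi, Fujii and Todo~\cite{nakanishi}. The second, and the shortest known to us, is spectral~\cite{vidal,schuld,wierichs}. One diagonalizes the terms of the Hamiltonian simultaneously, finds the range and parity of its eigenvalues, expands the state in the eigenbasis, and groups matrix elements by energy gap. The third is the polynomial method of Beals \emph{et al.}~\cite{beals}, which van Dam \emph{et al.}~\cite{vandam} applied to phase gates (see also~\cite{mande,ross}). One writes the experiment as a unitary circuit on a pure state, shows gate by gate that its amplitudes are polynomials in $e^{i\theta}$, and sums their squared moduli.

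Here we replace these steps by one factorization of the density matrix. The idea of counting degrees in $e^{i\theta}$ belongs to Refs.~\cite{beals,vandam}, the closest earlier work. Our contribution is to count on both sides of the density matrix at once, after a phase shift that removes all negative and half-integer powers. The spectral proof is itself only a paragraph long, so the gain over it is modest and lies in the number of steps and prerequisites. The proof below needs only the exponential series and linearity.

\medskip

\textit{Results.} We work in the setting of Ref.~\cite{source}. A channel $\EC$ prepares an $n$-qubit probe $\rho=\EC(\rho_{\rm in})$, and the parameter enters through
\begin{equation}\label{eq:family}
\rho_\theta=e^{-i\theta H/2}\rho\,e^{i\theta H/2},\qquad H=\sum_{j=1}^{L}h_j,
\end{equation}
where $H$ is Hermitian, $h_j^2=\id$, and the $h_j$ commute. After a further channel $\DC$, an observable $O$ with $\|O\|_\infty\le1$ is measured, giving the response
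\begin{equation}\label{eq:response}
\RC(\theta)=\Tr[\DC(\rho_\theta)O].
\end{equation}
Both channels may be noisy, but neither depends on $\theta$.

\begin{theorem}\label{thm:main}
For all $\EC$, $\DC$ and $O$, the function $e^{iL\theta}\RC(\theta)$ is a polynomial of degree at most $2L$ in $e^{i\theta}$. Hence there are real numbers $a_s,b_s,c$ with
\begin{equation}\label{eq:trig}
\RC(\theta)=c+\sum_{s=1}^{L}\left[a_s\cos(s\theta)+b_s\sin(s\theta)\right].
\end{equation}
\end{theorem}

The reason is that, with $z=e^{i\theta}$ and $p_j^\pm=(\id\pm h_j)/2$,
\begin{equation*}
z^L\rho_\theta=\prod_{j}\bigl[\id+(z-1)p_j^-\bigr]\,\rho\,\prod_{j}\bigl[\id+(z-1)p_j^+\bigr].
\end{equation*}
All proofs are given in the Supplemental Material (SM).

The case $L=n$ is Theorem~1 of Ref.~\cite{source}. The statement printed there leaves the number of terms unspecified, while its proof takes $n$ of them. Some such restriction is needed for degree $n$, as the example below shows.

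For the remaining results let $L\le n$, so that $z^n\RC$ is a polynomial of degree at most $2n$. Two such polynomials that agree at $2n+1$ points are equal. Thus \emph{any $2n+1$ parameters that are distinct modulo $2\pi$ determine the response}, and no determinant has to be evaluated.

In an experiment the values are only estimated. Following Ref.~\cite{source}, take the nodes
\begin{equation}\label{eq:nodes}
\theta_k=\frac{2\pi(k-1)}{2n+1},\qquad k=1,\dots,2n+1.
\end{equation}
Let $\overline{\RC}(\theta_k)$ be the mean of $N$ shots at $\theta_k$, all shots being independent. Let $\widetilde{\RC}$ be the trigonometric polynomial of degree at most $n$ through these estimates. Logarithms are natural throughout.

\begin{theorem}\label{thm:error}
Let $\varepsilon=\max_k|\overline{\RC}(\theta_k)-\RC(\theta_k)|$. Then, for every $\theta$,
\begin{equation*}
|\widetilde{\RC}(\theta)-\RC(\theta)|\le\varepsilon\,[2+\log(2n)].
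\end{equation*}
\end{theorem}

This is Theorem~2 of Ref.~\cite{source}, where it is deduced from a cited estimate of Jackson~\cite{jackson}. The bound is classical~\cite{zygmund}, and the SM includes the short standard proof. It guards against errors with the worst possible signs. Shot errors are independent, however, and the number of shots can be bounded from Theorem~\ref{thm:main} without using Theorem~\ref{thm:error}.

\begin{corollary}\label{cor:shots}
Let $\delta>0$ and $0<a<1$. If
\begin{equation}\label{eq:shots}
N\ge\frac{8}{\delta^2}\log\frac{2(2n+1)^2}{a},
\end{equation}
then $\sup_\theta|\widetilde{\RC}(\theta)-\RC(\theta)|\le\delta$ with probability at least $1-a$.
\end{corollary}

Corollary~1 of Ref.~\cite{source} is worded as a necessary condition, but what is proved there is that $50\log^2(n)\log[(4n+2)/a]/\delta^2$ shots suffice. The right side of Eq.~\eqref{eq:shots} is at most $16\log[(4n+2)/a]/\delta^2$, which is smaller for every $n\ge2$. The protocol and the estimator are unchanged. The saving comes from the fact that the squares of the interpolation weights sum to one. The technique goes back to the work of Salem and Zygmund on random trigonometric polynomials and the interpolation of random signs~\cite{salem}. The Euclidean norm of the weights is used similarly in noisy polynomial approximation~\cite{matsuda}.

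\medskip

\textit{Examples.} For magnetometry, $H=\sum_jZ_j$ and $L=n$. With $n=22$, the largest size run on hardware in Ref.~\cite{source}, and $a=0.01$, Eq.~\eqref{eq:shots} is met by $104/\delta^2$ shots per node. The earlier bound asks for about $4350/\delta^2$.

The twisting Hamiltonian $H=\sum_{j<k}X_jX_k$ shows why terms must be counted rather than qubits. For $n=5$, the states $|u\rangle=|{+}{+}{+}{+}{+}\rangle$ and $|v\rangle=|{+}{+}{+}{-}{-}\rangle$ have energies $10$ and $-2$. Take the probe $(|u\rangle+|v\rangle)/\sqrt2$, the identity channel for $\DC$, and $O=|u\rangle\langle v|+|v\rangle\langle u|$. Then $\RC(\theta)=\cos(6\theta)$, whose degree exceeds $n$. Ref.~\cite{source} uses this Hamiltonian with $O=Z_n$. In that case, if $\DC$ is the identity, the terms not acting on qubit $n$ commute with $O$ and cancel from Eq.~\eqref{eq:response}, so Theorem~\ref{thm:main} applies with $L=n-1$.

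\medskip

\textit{Conclusions.} The structure behind inference-based QS is a degree count. Each of the $n$ terms of the Hamiltonian contributes one affine factor on each side of the probe, and a polynomial of degree $2n$ is fixed by $2n+1$ values. The count does not say which frequencies actually occur, and for that question the spectral method remains the better tool. At equally spaced nodes, a number of shots per node logarithmic in $n$ suffices to recover the whole response curve.

\clearpage
\onecolumngrid
\section*{Supplemental Material for ``Inference-Based Quantum Sensing from One Operator Identity''}

\setcounter{theorem}{0}
\setcounter{corollary}{0}

Section~\ref{sm:framework} collects the notation. Section~\ref{sm:main} contains the entire proof of the main theorem. The later sections concern finite sampling: Section~\ref{sm:linear} solves the interpolation problem, and Sections~\ref{sm:error} and~\ref{sm:shots} prove Theorem~\ref{thm:error} and Corollary~\ref{cor:shots}, independently of each other.

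\section{Framework}\label{sm:framework}

The Hermitian operator $H=\sum_{j=1}^Lh_j$ has commuting terms with $h_j^2=\id$. The probe $\rho=\EC(\rho_{\rm in})$ is an arbitrary state, and
\begin{equation*}
\rho_\theta=e^{-i\theta H/2}\rho\,e^{i\theta H/2},\qquad \RC(\theta)=\Tr[\DC(\rho_\theta)O].
\end{equation*}
The response is real, being the expectation value of an observable. A shot at $\theta$ is a random variable in $[-1,1]$ with mean $\RC(\theta)$.

\section{Proof of Theorem~\ref{thm:main}}\label{sm:main}

\begin{theorem}
For all $\EC$, $\DC$ and $O$, the function $e^{iL\theta}\RC(\theta)$ is a polynomial of degree at most $2L$ in $e^{i\theta}$. Hence $\RC$ has the form~\eqref{eq:trig} with real coefficients.
\end{theorem}

\begin{proof}
Put $z=e^{i\theta}$. Each $p_j^\pm=(\id\pm h_j)/2$ equals its own square, so the exponential series gives $e^{i\theta p_j^\pm}=\id+(z-1)p_j^\pm$. Since the $h_j$ commute,
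\begin{equation}\label{eq:identity}
z^L\rho_\theta
=e^{i\theta(L\id-H)/2}\,\rho\,e^{i\theta(L\id+H)/2}
=\Bigl(\prod_{j=1}^L\bigl[\id+(z-1)p_j^-\bigr]\Bigr)\,\rho\,\Bigl(\prod_{j=1}^L\bigl[\id+(z-1)p_j^+\bigr]\Bigr).
\end{equation}
This is a polynomial in $z$ of degree at most $2L$, and so is its image $z^L\RC(\theta)$ under the linear map $X\mapsto\Tr[\DC(X)O]$. Dividing by $z^L$ gives $\RC(\theta)=\sum_{s=-L}^{L}\gamma_se^{is\theta}$ with constants $\gamma_s\in\mathbb{C}$, and taking real parts gives Eq.~\eqref{eq:trig}.
\end{proof}

The same count covers noise acting during the encoding. By Eq.~\eqref{eq:identity} with one term, $z$ times the channel of a single rotation has degree at most two in $z$. The theorem therefore holds for any sequence of $L$ such rotations, commuting or not, with arbitrary $\theta$-independent channels between them. This robustness to noise is known~\cite{vandam,fontana}.

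\section{Linear system problem}\label{sm:linear}

From now on $L\le n$ and $M=2n+1$. We recall the classical solution of the interpolation problem at the nodes~\eqref{eq:nodes}; see Refs.~\cite{zygmund,wierichs}. Consider the unit vectors $\boldsymbol{v}(\theta)=M^{-1/2}(e^{is\theta})_{s=-n}^{n}\in\mathbb{C}^M$ and the weights
\begin{equation}\label{eq:weights}
w_k(\theta)=\boldsymbol{v}(\theta_k)^\dagger\boldsymbol{v}(\theta)
=\frac1M\sum_{s=-n}^{n}e^{is(\theta-\theta_k)}
=\frac{\sin[M(\theta-\theta_k)/2]}{M\sin[(\theta-\theta_k)/2]},
\end{equation}
where the last expression is read as $1$ when $\theta\equiv\theta_k$ modulo $2\pi$. The weights are real and satisfy $w_k(\theta_l)=\delta_{kl}$. Hence the $M$ vectors $\boldsymbol{v}(\theta_k)$ form an orthonormal basis, and
\begin{equation}\label{eq:parseval}
\boldsymbol{v}(\theta)=\sum_{k=1}^Mw_k(\theta)\,\boldsymbol{v}(\theta_k),\qquad \sum_{k=1}^Mw_k(\theta)^2=1.
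\end{equation}
Every trigonometric polynomial $f$ of degree at most $n$ is a linear function of $\boldsymbol{v}(\theta)$, so $f(\theta)=\sum_kw_k(\theta)f(\theta_k)$. Thus $\widetilde{\RC}=\sum_k\overline{\RC}(\theta_k)w_k$ is the unique interpolant of the estimates. By Theorem~\ref{thm:main} the formula also applies to $f=\RC$, so the inference error is
\begin{equation}\label{eq:err}
E(\theta):=\widetilde{\RC}(\theta)-\RC(\theta)=\sum_{k=1}^Mw_k(\theta)\bigl[\overline{\RC}(\theta_k)-\RC(\theta_k)\bigr].
\end{equation}

\section{Proof of Theorem~\ref{thm:error}}\label{sm:error}

\begin{theorem}
Let $\varepsilon=\max_k|\overline{\RC}(\theta_k)-\RC(\theta_k)|$. Then $|E(\theta)|\le\varepsilon\,[2+\log(2n)]$ for every $\theta$.
\end{theorem}

\begin{proof}
Order the nodes by their distances $d_0\le d_1\le\dots\le d_{2n}\le\pi$ from $\theta$ on the circle. The nearest node has weight at most $1$ in modulus, by Eq.~\eqref{eq:parseval}. For $j\ge1$, an arc of length $2d_j$ contains $j+1$ nodes, so $d_j\ge j\pi/M$. By Eq.~\eqref{eq:weights} and $\sin(d_j/2)\ge d_j/\pi$, the corresponding weight is at most $\pi/(Md_j)\le1/j$ in modulus. Equation~\eqref{eq:err} now gives
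\begin{equation*}
|E(\theta)|\le\varepsilon\Bigl(1+\sum_{j=1}^{2n}\frac1j\Bigr)\le\varepsilon\,[2+\log(2n)].\qedhere
\end{equation*}
\end{proof}

\section{Proof of Corollary~\ref{cor:shots}}\label{sm:shots}

\begin{corollary}
Let $\delta>0$ and $0<a<1$. If $N\ge8\delta^{-2}\log(2M^2/a)$, then $\sup_\theta|E(\theta)|\le\delta$ with probability at least $1-a$.
\end{corollary}

We use Hoeffding's inequality~\cite{hoeffding}: if finitely many independent random variables $Y_r$ have mean zero and lie in intervals of lengths $\ell_r$, then $\Pr(|\sum_rY_r|\ge t)\le2\exp(-2t^2/\sum_r\ell_r^2)$ for all $t>0$.

\begin{proof}
Fix $\theta$. By Eq.~\eqref{eq:err}, $E(\theta)$ is a sum of $MN$ independent terms of mean zero, one for each shot. A shot at $\theta_k$ contributes a term lying in an interval of length $2|w_k(\theta)|/N$. By Eq.~\eqref{eq:parseval} the squares of these lengths sum to $4/N$, so
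\begin{equation*}
\Pr\bigl(|E(\theta)|\ge\delta/2\bigr)\le2e^{-N\delta^2/8}\le a/M^2 .
\end{equation*}
By the union bound, with probability at least $1-a$ we have $|E|\le\delta/2$ at all $M^2$ grid points $2\pi l/M^2$, $l=0,\dots,M^2-1$. Assume that this event occurs.

The grid contains the nodes, so $|\overline{\RC}(\theta_k)-\RC(\theta_k)|=|E(\theta_k)|\le\delta/2$ for every $k$. Differentiating the sum in Eq.~\eqref{eq:weights} gives $|w_k'|\le n(n+1)/M\le M/4$. Hence Eq.~\eqref{eq:err} yields $|E'|\le\delta M^2/8$ everywhere. Modulo $2\pi$, every $\theta$ lies within $\pi/M^2$ of a grid point, and therefore
\begin{equation*}
|E(\theta)|\le\frac{\delta}{2}+\frac{\pi}{M^2}\cdot\frac{\delta M^2}{8}<\delta.\qedhere
\end{equation*}
\end{proof}

\end{document}
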